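# Sharp limits on the capacity of molecular communication using enzymatic reaction cycles with abundant substrate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a diffusion-based link whose signalling molecules act as the forward enzyme of an enzymatic reaction cycle. Linearised analysis suggests that the capacity of such a link can be raised by adding substrate. We determine the order of the Shannon capacity of the exact model, with discrete molecules and nonlinear reaction rates, as the total amount of substrate $Z_T$ grows. We assume that the rate constants and the mean release rate are fixed, that bound signalling molecules are not degraded, and that the output is produced by reversible conversion or by catalysis. For a fixed amount of backward enzyme, the capacity is of order $Z_T^{-1/3}$. For the best amount, it is of order $Z_T^{-1/5}$. We also prove a bound that allows an arbitrary downstream network. Suppose the signalling molecule acts only as a Michaelis–Menten enzyme, on a substrate that no other reaction consumes or senses. If at least $M$ unmodified substrate molecules are present for all but a fraction $1/M$ of the time, then the capacity is $O(M^{-1/3})$, and this exponent is sharp. Our upper bounds allow exact release times and feedback. Our lower bounds use on-off Poisson release without feedback.

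## I. Introduction

A receiver in molecular communication is a set of chemical reactions, and the choice of these reactions limits the rate of reliable communication. Rate constants are hard to engineer, whereas the amounts of the chemical species are easy to set. It is therefore natural to ask how much capacity can be gained by changing amounts alone.

Awan and Chou [1] raised this question for the enzymatic reaction cycle (ERC)

$$K+Z \underset{\beta_2}{\overset{\beta_1}{\rightleftharpoons}} C_1 \xrightarrow{k_1} K+Z_* , \tag{1}$$

$$P+Z_* \underset{\alpha_2}{\overset{\alpha_1}{\rightleftharpoons}} C_2 \xrightarrow{k_2} P+Z . \tag{2}$$

The enzyme $K$ is the signalling molecule, and an output module (OM) reads $Z_*$. They linearised the reactions by taking the total substrate $Z_T$ and the total backward enzyme $P_T$ to be large. The resulting channel gain increases with $Z_T$, as does the Gaussian capacity that they computed numerically. They proposed adding substrate as a way to improve the link.

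This paper analyses the link without linearisation and without a Gaussian approximation. We fix the rate constants and the mean release rate. As in [1], a bound signalling molecule neither diffuses nor degrades. We prove the following.

1. Consider any receiver that meets the signalling molecules only through reaction (1), and in which no other reaction consumes or senses $Z$. If the unmodified substrate is below $M$ for at most a fraction $1/M$ of the time, the capacity is $O(M^{-1/3})$. No downstream cascade or amplifier avoids this bound, and the exponent cannot be improved (Theorems 1 and 2).
2. For the ERC followed by a reversible conversion or catalysis module, with $P_T$ fixed, the capacity is of order $Z_T^{-1/3}$ as $Z_T\to\infty$ (Theorem 2).
3. For the same link with $P_T$ chosen optimally for each $Z_T$, the capacity is of order $Z_T^{-1/5}$ (Theorem 2).

For these links, adding substrate therefore eventually drives the capacity to zero, however much backward enzyme is supplied. The best amount of substrate is finite. These conclusions hold for all positive rate constants, even if the transmitter controls the release time of every molecule and sees the state of the receiver.

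Section II reviews related work. Section III gives the model and two tools for bounding information. Section IV treats general enzymatic receivers. Section V states the results for the ERC-OM link and proves the upper bounds, and Section VI proves the lower bounds. Section VII concludes. Two estimates are derived in the appendices.

## II. Related work

The capacities of molecular circuit receivers in [1], [2] are computed from the Gaussian formula for the information rate [3]. This formula can differ from the information rate of a discrete reaction system even at large copy numbers [4], [5]. The exact capacity is known for a simple receptor model [6]. Enzymatic cycles have been studied as static channels [7] and as noise filters [8]. We are not aware of earlier matching bounds on the Shannon capacity of a nonlinear ERC coupled to a diffusive medium.

Our results rest on the sequestration of an enzyme by its substrate, which is a well known effect [9]. In the theory of retroactivity, cycles with large amounts of substrate and phosphatase serve as insulators [10], at the price of a load on the input [11]. Ratti, Magarini and Del Vecchio [12] study how retroactivity affects information exchange in small systems at steady state. Chen and Sakai [13] study a different channel, the grabbag channel, whose capacity decays with the size of a store.

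Several of our tools are borrowed. Bounds on information in terms of point process intensities go back to the Poisson channel [14] and were applied to reaction networks in [15]. Lemma 2 is a randomised form of event-triggered sampling [16]. The exponents $1/3$ and $1/5$ are those suggested by the metric entropy of functions that have bounded variation, or whose derivative does [17]. Our approximation of $C_1$ is the tight-binding form of the total quasi-steady-state approximation [18], for which we prove an error bound that holds for every transmitter.

## III. Modelling and Analysis Framework

### A. Propagation Medium and Transmitter

The medium is a finite set of voxels. Each free signalling molecule performs a continuous-time random walk on the voxels, independently of the others, and is eventually lost. A molecule released in the transmitter voxel reaches the receiver voxel with probability $\chi>0$. There are no signalling molecules at time $0$.

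A transmitter for a code of duration $T$ releases molecules at times of its choice. These times may depend on the message and on the past of the whole system. The only constraint is that the expected number of molecules released in $[0,T]$ is at most $cT$.

### B. Receiver

We use the name of a species for its count. Thus $K$ is the number of free signalling molecules in the receiver voxel. All other species stay in that voxel, and their initial counts are known.

Reaction (1) has stochastic mass-action kinetics. *Bindings* occur at rate $\beta_1KZ$. Complexes *break up* at rate $(\beta_2+k_1)C_1$, and the break-ups that produce $Z_*$ are called *conversions*. An *arrival* is the entry of a signalling molecule into the receiver voxel, and a *departure* is its exit. Departures occur at a rate proportional to $K$. We write

$$E=K+C_1,\qquad G=Z+C_1$$

for the enzyme content of the receiver and the amount of unmodified substrate.

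An *enzymatic receiver* consists of reaction (1) and any non-explosive network of *downstream* reactions. Downstream reactions may produce $Z$. They do not consume $Z$ or change $K$ or $C_1$, and their rates do not depend on $K$, $Z$ or $C_1$.

In the *ERC-OM link*, the downstream reactions are (2) and one of two output modules from [2]:

- Reversible conversion (RC): $Z_*\to X$ at rate $k_+Z_*$, and $X\to Z_*$ at rate $k_-X$.
- Catalysis (CAT): $Z_*\to Z_*+X$ at rate $k_+Z_*$, and $X\to\emptyset$ at rate $k_-X$.

Let $H$ be the substrate held by the module, so $H=X$ for RC and $H=0$ for CAT. Then

$$Z_T=G+Z_*+C_2+H,\qquad P_T=P+C_2 .$$

All rate constants are positive. Initially $Z=Z_T$ and $X=0$.

### C. Capacity and Time Averages

The capacity is the supremum of the rates, in nats per unit time, that can be achieved with vanishing error probability as $T\to\infty$. We write $\mathcal C_X$ for the capacity when the decoder sees the path of $X$. We write $\mathcal C_{\rm all}$ when it sees every conversion and every downstream reaction. In the second case the decoder knows $G$, and $\mathcal C_X\le\mathcal C_{\rm all}$.

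The notation $x\lesssim y$ means $x\le\kappa y$, where $\kappa$ depends only on the medium, the rate constants and $c$. We write $x\asymp y$ if $x\lesssim y\lesssim x$. For a process $Y$ and a condition $\mathcal A$, let

$$\langle Y\rangle=\frac1T\,\mathbb E\int_0^T Y\,dt,\qquad \langle Y;\mathcal A\rangle=\langle Y\mathbf 1_{\mathcal A}\rangle,\qquad \langle\mathcal A\rangle=\langle \mathbf 1_{\mathcal A}\rangle .$$

We omit terms that vanish as $T\to\infty$ with all amounts fixed.

If $f$ is a nonnegative function of the state, its mean rate of decrease is at most its mean rate of increase. The two rates are equal if $f$ is bounded. We call this the *balance* of $f$.

Let $L$ be the number of free signalling molecules in all the voxels. Binding only pauses the walk of a molecule, so each molecule is free for a bounded expected time. The number of arrivals exceeds the number of departures by $E(T)$, which has mean at most $cT$. Hence

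$$\langle K\rangle\le\langle L\rangle\lesssim1,\qquad \text{mean rate of arrivals and departures}\lesssim 1. \tag{3}$$

### D. Bounding the Information

Let $\ell(x,y)=x\log(x/y)-x+y$. We will use

$$\ell(x,y)\le\frac{(x-y)^2}{y},\qquad \ell(x,z)\le2\ell(x,y)+\frac{(y-z)^2}{z}. \tag{4}$$

The first inequality follows from $\log s\le s-1$. The second follows from $xs\le\ell(x,y)+y(e^s-1)$ with $s=\log(y/z)$.

**Lemma 1.** *Let $O$ be a point process with countably many marks. Let mark $a$ have intensity $\lambda_a$ given the message and the past of the whole system. Let $\mu_a$ be any reference rates determined by the past of $O$. Then*

$$\frac1T I(\text{message};O)\le\sum_a\langle\ell(\lambda_a,\mu_a)\rangle .$$

*Proof.* This bound is standard. The mutual information is at most the mean relative entropy between the law of $O$ given the message and the law with intensities $\mu_a$. By the likelihood formula for marked point processes [19], this equals $\sum_a\mathbb E\int\ell(\tilde\lambda_a,\mu_a)\,dt$. Here $\tilde\lambda_a$ is the conditional mean of $\lambda_a$ given the message and the past of $O$. The claim follows because $\ell$ is convex in its first argument. ∎

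We call $\langle\ell(\lambda_a,\mu_a)\rangle$ the *cost* of mark $a$. An event whose intensity is determined by the past of $O$ has no cost. If $O$ determines what the decoder sees, then by Fano's inequality a bound on the total cost for all codes is a bound on the capacity.

The next lemma lets us supply the decoder with an estimate of a hidden process at a known cost.

**Lemma 2 (Tracking).** *Let $S=V+\mathcal M$ be an adapted process, right-continuous with left limits, with $V(0)=\mathcal M(0)=0$. Suppose the expected total variation of $V$ on $[0,T]$ is at most $vT$, and $\mathcal M$ is a martingale with $\mathbb E\mathcal M(T)^2\le\sigma^2T$. For $\delta>0$ put $\rho=v/\delta+\sigma^2/\delta^2$. Then there are extra marks, of total cost $O(\rho)$, which determine a causal estimate $\hat S$ with*

$$\langle(S-\hat S)^4\rangle=O(\delta^4).$$

*The constants are absolute.*

*Proof.* Start from $\hat S=0$. Let $j(t)$ be the integer nearest to $(S-\hat S)/\delta$. While $|j|\ge2$, generate the mark $j$ at rate $\rho|j|^3$, using independent randomness. At such a mark, add $j\delta$ to $\hat S$.

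Just after a mark, $|S-\hat S|\le\delta/2$. So if the next mark is $j$, the increment of $S$ between the two marks satisfies $|\Delta S|\ge|j|\delta/2$. One of $|\Delta V|$ and $|\Delta\mathcal M|$ is then at least $|j|\delta/4$, which gives

$$|j|\le4|\Delta V|/\delta+8(\Delta\mathcal M)^2/\delta^2 .$$

The marks occur at stopping times, so the martingale increments are orthogonal. The sum of $|j|$ over all marks therefore has mean at most $8\rho T$. This mean also equals $\rho T\langle j^4;|j|\ge2\rangle$. Hence $\langle j^4;|j|\ge2\rangle\le8$, which bounds the error.

Give mark $a$ the reference rate $\rho/a^2$. The total cost is at most

$$5\rho\langle|j|^3\log|j|;|j|\ge2\rangle+\sum_{|a|\ge2}\rho/a^2=O(\rho).\qquad∎$$

## IV. Enzymatic receivers

This section bounds the information that can pass through reaction (1), whatever is connected after it.

**Theorem 1.** *Let $M\ge1$. Suppose that an enzymatic receiver satisfies $\langle G<M\rangle\le1/M$ in the limit $T\to\infty$, for every sequence of codes. Then*

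$$\mathcal C_{\rm all}\lesssim M^{-1/3}.$$

*The constant depends only on the medium, $c$, $\beta_1$, $\beta_2$ and $k_1$.*

The proof shows that $C_1$ is close to $m=\min(E,G)$, and that $\sqrt E$ varies slowly. Both facts come from the next lemma. Ratios $0/0$ are read as $0$.

**Lemma 3.** *Let $U=K^2Z/E$. Then $\langle U\rangle\lesssim1$. Moreover, for every $M\ge1$ and in every state,*

$$\frac K{\sqrt E}+\ell(C_1,m)\lesssim\frac{1+K+U}{\sqrt M}+\sqrt M\,\mathbf 1\{G<M\}. \tag{5}$$

*Proof.* We use the balance of $f=K^2/E$.

- A binding lowers $f$ by $(2K-1)/E\ge K/E$. Bindings therefore lower $f$ at rate at least $\beta_1U$.
- A break-up raises $f$ by $(2K+1)/E$. Since $C_1\le E$, break-ups raise $f$ at rate at most $(\beta_2+k_1)(2K+1)$.
- Since $f=E-2C_1+C_1^2/E$, an arrival raises $f$ by at most $1$, and a departure does not raise it.

By (3), $\langle U\rangle\lesssim1$.

Consider the first term of (5). If $E\ge M/2$, it is at most $K\sqrt{2/M}$. If $E<M/2$ and $G\ge M$, then $Z\ge M/2$, and it is at most $\sqrt{2U/M}$. In the remaining case it is at most $\sqrt E\le\sqrt M$.

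For the second term, let $Q=\min(K,Z)$, so that $m=C_1+Q$. By (4), and since $Q/(C_1+Q)\le K/(C_1+K)$,

$$\ell(C_1,m)\le\frac{Q^2}{m}\le\frac{QK}{E}=\frac{U}{\max(K,Z)} .$$

If $\max(K,Z)\ge\sqrt M/2$, this is at most $2U/\sqrt M$. Otherwise $Q<\sqrt M/2$. If also $G\ge M$, then $E\ge M/2$ and $QK/E\le K/\sqrt M$. If $G<M$, we use $QK/E\le Q\le\sqrt M$. ∎

*Proof of Theorem 1.* A departure lowers $\sqrt E$ by at most $1/\sqrt E$, and no other event lowers it. By Lemma 3, the mean rate of decrease of $\sqrt E$ is $\lesssim M^{-1/2}$. Since $\mathbb E\sqrt{E(T)}\le\sqrt{cT}$, the same bound holds for its total variation per unit time.

Let $O$ consist of the conversions, the downstream reactions, and the marks of Lemma 2 for $S=\sqrt E$. These marks cost $O(M^{-1/2}/\delta)$. The downstream reactions have no cost.

The conversions have intensity $k_1C_1$. Give them the reference rate $k_1s^2$, where

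$$s=\max\{\delta,\min(\hat S,\sqrt G)\}.$$

Let $e=S-\hat S$. Then $|\sqrt m-s|\le|e|+\delta$. Since $s\ge\delta$,

$$\frac{(m-s^2)^2}{s^2}\le8(\sqrt m-s)^2+\frac{2(\sqrt m-s)^4}{\delta^2}.$$

The second inequality in (4) now gives

$$\ell(C_1,s^2)\lesssim\ell(C_1,m)+\delta^2+e^4/\delta^2 . \tag{6}$$

By Lemmas 2 and 3, the total cost is $\lesssim M^{-1/2}/\delta+M^{-1/2}+\delta^2$. Take $\delta=M^{-1/6}$. ∎

**Discussions:** (1) The hypothesis always holds for $M=1$. So $\mathcal C_{\rm all}\lesssim1$ for every enzymatic receiver.

(2) The bound persists if bound signalling molecules are degraded slowly. Add the reaction $C_1\to Z$ with rate constant $k_d\le1$. It destroys a signalling molecule, so $k_d\langle C_1\rangle\le c$. It raises $K^2/E$ by at most $1$, so Lemma 3 still holds. It lowers $\sqrt E$ at mean rate at most $k_d\langle\sqrt{C_1}\rangle\le\sqrt{k_dc}$. The same proof gives $\mathcal C_{\rm all}\lesssim(M^{-1}+k_d)^{1/3}$.

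## V. The ERC-OM link

### A. Scaling Laws

**Theorem 2.** *Consider the ERC-OM link with the RC or CAT module. For all $Z_T,P_T\ge1$,*

$$\mathcal C_{\rm all}\lesssim\min(Z_T,P_T)^{-1/3},\qquad \mathcal C_X\lesssim\min\Big\{\big(P_T^2/Z_T\big)^{1/3},\ Z_T^{-1/5}\Big\}. \tag{7}$$

*As $Z_T\to\infty$, these bounds are attained in the following cases.*

*(a) If $P_T$ is fixed, then $\mathcal C_X\asymp Z_T^{-1/3}$, with constants that may also depend on $P_T$.*

*(b) If $P_T/Z_T^{2/5}\to\infty$ and $P_T/Z_T^{1/2}\to0$, then $\mathcal C_X\asymp Z_T^{-1/5}$. In particular,*

$$\sup_{P_T}\mathcal C_X\asymp Z_T^{-1/5}.$$

*(c) If $P_T\to\infty$ and $P_T/Z_T^{1/2}\to0$, then $\mathcal C_{\rm all}\asymp P_T^{-1/3}$.*

*The lower bounds are achieved without feedback, by Poisson release at the rates $0$ and $c$.*

The exponents in (b) and (c) have a simple explanation. In a time $\tau$ the transmitter can change $E$ by about $\tau$. This changes the number of conversions, and hence $G$, by about $\tau^2$. The change must exceed the noise $\sqrt{P_T\tau}$ in the flux around the cycle, which requires $\tau\gtrsim P_T^{1/3}$. The output module measures it against a background of order $Z_T$, with error $\sqrt{Z_T/\tau}$, which requires $\tau\gtrsim Z_T^{1/5}$.

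The main difficulty in the upper bound is that the transmitter can also move the receiver to states where this background is small. We prove (7) in the rest of this section. From now on we write

$$N=Z_T,\qquad p=P_T,\qquad b=k_2p/k_1 .$$

### B. Operating Range of the ERC

The process $G$ steps up at rate $k_2C_2$ and down at rate $k_1C_1$. Hence

$$dG=\big[k_1(b-E)+k_1K-k_2P\big]dt+d\mathcal M, \tag{8}$$

where $\mathcal M$ is a martingale. The balances of $G$, $C_1$ and $C_2$ give

$$\langle C_1\rangle\le b,\qquad\langle KZ\rangle\lesssim p,\qquad\langle PZ_*\rangle\lesssim p . \tag{9}$$

In particular, the mean total variation of $G$ and the variance of $\mathcal M$ are at most $2k_2p$ per unit time. The next lemma is proved in Appendix A.

**Lemma 4.** *There is an $\epsilon\in(0,1/5]$, depending only on the rate constants, such that for every transmitter, with $M_0=\min(N,p)$,*

$$\langle N-H<5\epsilon N\rangle\lesssim e^{-\epsilon N},\qquad\langle G<\epsilon M_0\rangle\lesssim e^{-\epsilon M_0}.$$

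For large $M_0$, Theorem 1 therefore applies with $M=\epsilon M_0$. For bounded $M_0$ it applies with $M=1$. This proves the first bound in (7). Case (c) will thus show that the exponent in Theorem 1 is sharp.

The first bound in (7) implies the second if $p>N^{3/5}$ or if $N$ is bounded. So assume that $N$ is large and $p\le N^{3/5}$, and let $g=\lceil\epsilon N\rceil$. Since $Z_*\ge N-H-G-p$, Lemma 4 and (9) give

$$\langle Z_*<\epsilon N,\ G\le3g\rangle\lesssim e^{-\epsilon N},\qquad\langle P;G\le3g\rangle\lesssim p/N . \tag{10}$$

The next lemma limits how fast the transmitter can make $G$ rise by withholding enzyme. It is proved in Appendix B.

**Lemma 5.** *For large $N$, $p\le N^{3/5}$ and every transmitter, $\langle(b-E)^+;G\le2g\rangle\lesssim N^{2/5}$.*

### C. Upper Bound on the Capacity

We give the decoder different side information in two modes. The link starts in mode I. It enters mode II when $G$ falls to $g$, and it returns to mode I when $G$ rises to $2g$.

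Let $r$ be the mean number of switches per unit time. Each completed stay in mode II raises $G$ by $g$, so $gr\lesssim p$. By (3), (8) and Lemma 5, we also have $gr\lesssim N^{2/5}$. Thus

$$r\lesssim\min(p/N,\ N^{-3/5}). \tag{11}$$

The process $O$ has the following three parts. Together they determine the path of $X$.

*Switches.* Each switch is marked with the values of $\min(E,N)$ and $C_2$. There are at most $(N+1)^2$ marks, and their intensities are $O(N)$. With the reference rate $N^{-3}$ for each mark, the cost is $\lesssim r\log N+1/N$.

*Mode I.* We reveal all other conversions and downstream reactions. The switch mark and $X$ determine the downstream state, so the downstream reactions have no cost.

Let $S_1$ be the sum of those increments of $\sqrt{\min(E,N)}$ that occur in mode I. During mode I, the difference between $\sqrt{\min(E,N)}$ and $S_1$ is determined by the switch marks. Since $G\ge g$ in mode I, (5) shows that $S_1$ decreases at mean rate $\lesssim N^{-1/2}$.

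The net increase of $S_1$ during one stay in mode I is at most the square root of the number of arrivals in that stay. By (3) and the Cauchy–Schwarz inequality, these net increases add up to $\lesssim\sqrt r$ per unit time. So $S_1$ has total variation $v\lesssim N^{-1/2}+\sqrt r$ per unit time.

Track $S_1$ by Lemma 2 with $\delta=v^{1/3}$. Since $G\le N$, replacing $E$ by $\min(E,N)$ does not change $m$, so (6) applies. By (5), the tracking marks and the conversions together cost $\lesssim N^{-1/3}+r^{1/3}$.

*Mode II.* We reveal the jumps of $X$. We also reveal marks, of cost $\rho_2$, that give an estimate $\hat G$ of $G$. The downward jumps of $X$ have no cost. The upward jumps have intensity $k_+Z_*$, where $Z_*=N-H-p-G+P$. Give them the reference rate

$$k_+\max\{\epsilon N,\ N-H-p-\hat G\}.$$

By (4), (10) and $P^2\le pP$, their cost is $\lesssim\big(\langle(G-\hat G)^2;\mathrm{II}\rangle+p\big)/N$.

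Adding the three parts, and using $p\le N^{3/5}$ and (11), the total cost is

$$\lesssim N^{-1/3}+r^{1/3}+\rho_2+\frac{\langle(G-\hat G)^2;\mathrm{II}\rangle}{N}. \tag{12}$$

We construct $\hat G$ in two ways.

The first way is to track $G-N$ directly, with $v\asymp p$ and $\delta=(pN)^{1/3}$. The last two terms of (12) are then $\lesssim(p^2/N)^{1/3}$. With (11), this gives $\mathcal C_X\lesssim(p^2/N)^{1/3}$.

The second way uses Lemma 2 twice. Put $\tau=N^{1/5}$. First track $E$ with $\delta=\tau$. By (3) this costs $O(1/\tau)$, and $\langle|E-\hat E|\rangle\lesssim\tau$. Next consider

$$S_2(t)=\int_0^t\mathbf 1_{\rm II}(s-)\,\big[dG-k_1(b-\hat E)\,ds\big].$$

During mode II the decoder knows $G-S_2$, because it knows $\hat E$, the switching times and the value of $G$ at each switch. By (3), (8) and (10), the process $S_2$ satisfies the hypotheses of Lemma 2 with $v\lesssim\tau$ and $\sigma^2\lesssim p\le\tau^3$.

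Track $S_2$ with $\delta=\tau^2$. This costs $O(1/\tau)$, and the last term of (12) is $\lesssim\tau^4/N=1/\tau$. By (11), $r^{1/3}\lesssim1/\tau$ as well. Hence $\mathcal C_X\lesssim N^{-1/5}$, and (7) is proved. ∎

## VI. Achievable rates

This section proves the lower bounds in Theorem 2.

### A. Coding Scheme

Divide time into symbols of length $\tau$. Each symbol is independently *on* with a fixed probability $\eta\le1/2$, and *off* otherwise. During an on symbol the transmitter releases molecules as a Poisson process of rate $c$. We let $N\to\infty$ and choose $\tau$ so that:

- in case (a), $N=o(\tau^3)$ and $\tau=o(N)$;
- in cases (b) and (c), $\tau^2=o(p)$ and $p=o(\tau^3)$;
- in case (b), also $N=o(\tau^5)$.

We will show that a rate $\kappa_0/\tau$ is achievable for large $N$, where $\kappa_0>0$ does not depend on the choice of $\tau$. The conditions allow $\tau$ to exceed $N^{1/3}$, $N^{1/5}$ or $p^{1/3}$, respectively, by a factor that diverges arbitrarily slowly. The lower bounds in Theorem 2 then follow.

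The states at the symbol boundaries form a countable Markov chain. The initial state can be reached from every state, and the time-averaged mean counts are bounded. The chain is therefore positive recurrent. We work with its stationary version, to which (9) and (10) apply by the ergodic theorem. The current symbol is $[0,\tau]$, and its bit is independent of the state at time $0$.

It suffices to find a decision $\hat\xi_k$ for the bit $\xi_k$ whose two stationary error probabilities are at most $1/4$. To see this, draw codewords of $n$ bits at random, and accept a codeword if

$$\sum_k(\xi_k-\eta)\hat\xi_k\ge n\eta(1-\eta)/4 .$$

For the transmitted codeword, each term has stationary mean at least $\eta(1-\eta)/2$. By the ergodic theorem, it is accepted with probability tending to $1$. By Hoeffding's inequality, any other codeword is accepted with probability at most $\exp(-n\eta^2(1-\eta)^2/8)$. This gives a fixed positive rate per symbol.

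Our decisions use statistics $\int_0^\tau\omega G\,dt$ with a bounded weight $\omega$. In case (c) the decoder knows $G$. In the other cases, let $X^+$ count the upward jumps of $X$. Since $G=N-p-H-Z_*+P$,

$$\int\omega G\,dt=\int\omega\,(N-p-H)\,dt-\frac1{k_+}\int\omega\,dX^++\int\omega P\,dt+O_{\mathbb P}(\sqrt{N\tau}). \tag{13}$$

The decoder can compute the first two terms on the right. By (10), the third is $O_{\mathbb P}(\tau)$ as long as $G\le3g$.

Because $\eta$ is fixed, $O_{\mathbb P}$ and $o_{\mathbb P}$ statements remain true after conditioning on the bit. The constants in $\lesssim$ and $O(\cdot)$ below do not depend on $\eta$.

### B. Two Estimates

First, $G$ is rarely large while the transmitter is on. For $x\ge16$,

$$\langle\text{on},\ G\ge x\rangle\lesssim p/\sqrt x+1/\tau . \tag{14}$$

To prove this, let $a=\lfloor\sqrt x\rfloor$, and let $\psi(G)$ rise linearly from $0$ at $x/2$ to $1$ at $x$. We use the balance of $\min(E,a)\psi(G)$. By (9), conversions lower it at mean rate $\lesssim ap/x$. Departures lower it only if $Z\ge x/4$, hence at mean rate $\lesssim p/x$. An arrival with $E<a$ and $G\ge x$ raises it by $1$.

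The first arrivals of the molecules released in an on symbol form a Poisson process, whose future is independent of the past of the receiver. Its rate is at least $\chi c/2$ after a bounded delay. So $\langle\text{on},E<a,G\ge x\rangle\lesssim p/\sqrt x+1/\tau$. Finally, $\langle E\ge a\rangle\lesssim p/a$ by (3) and (9). This proves (14).

Second, $G$ is rarely small when free enzyme is scarce. For an integer $x\ge p$ and an interval $[s,t]$,

$$p\,\mathbb E\int_s^t\mathbf 1\{G<x\}\lesssim x+x\,\mathbb E\int_s^tK+\mathbb EK(t)+\mathbb E\int_s^tP\,\mathbf 1\{G<x\}. \tag{15}$$

This also holds conditionally on the bits.

To prove it, let $\psi(G)$ now fall linearly from $1$ at $x$ to $0$ at $2x$. Bindings, departures and upward steps of $G$ lower $K\psi(G)$ at rate $\lesssim xK$. A conversion at $G\le x$ raises it by $1$. The mean number of such conversions is therefore $\lesssim x\,\mathbb E\int K+\mathbb EK(t)$. The number of upward steps of $G$ from levels below $x$ exceeds the number of these conversions by at most $x$. Upward steps occur at rate $k_2(p-P)$, which gives (15).

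### C. Fixed Amount of Backward Enzyme

In case (a), take $\eta=1/2$ and $J=\int_0^\tau G\,dt$. Constants may now depend on $p$. The total variation of $G$ in a symbol is $O_{\mathbb P}(\tau)$.

Suppose the symbol is on. By (14) with $x=\sqrt\tau$, we have $G<\sqrt\tau$ except on a fraction $o_{\mathbb P}(1)$ of the symbol. It follows that $\sup G=O_{\mathbb P}(\tau)$ and $J=o_{\mathbb P}(\tau^2)$. In particular $G(0)=O_{\mathbb P}(\tau)$. As $G(0)$ is independent of the bit, for either bit $G\le3g$ throughout the symbol with probability tending to $1$.

Suppose the symbol is off. Let $F=L+C_1$ be the total number of signalling molecules. It does not increase during the symbol, and $\langle F\rangle\lesssim1$. So $F(\tau/2)$ has bounded conditional mean. The same is then true of $K(\tau)$ and $\int_{\tau/2}^\tau K\,dt$.

Apply (15) on $[\tau/2,\tau]$ with $x=\lceil\gamma\tau\rceil$, and use (10). The expected time with $G<\gamma\tau$ is $O(\gamma\tau)+o(\tau)$. For a small constant $\gamma>0$, we obtain $J\ge\gamma\tau^2/4$ with probability at least $7/8$.

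The error in (13) is $o_{\mathbb P}(\tau^2)$. A threshold at $\gamma\tau^2/8$ gives the required decision, and (a) is proved.

### D. Growing Amount of Backward Enzyme

In cases (b) and (c), we use the second difference

$$J=\int_0^{\tau/3}\big[2G(t+\tau/3)-G(t)-G(t+2\tau/3)\big]dt .$$

The total variation of $G$ on $[-\tau,2\tau]$ is $O_{\mathbb P}(p\tau)=o_{\mathbb P}(N)$. By (14) with $x=g$, and since $p^2=o(N)$, we have $\langle\text{on},G\ge g\rangle\to0$. As $G(0)$ is independent of the bit, $\mathbb P(G(0)\ge2g)\to0$. Hence $G\le3g$ on $[-\tau,2\tau]$ with probability tending to $1$.

On this interval the martingale in (8) is $O_{\mathbb P}(\sqrt{p\tau})$, and the integrals of $P$ and $L$ are $O_{\mathbb P}(\tau)$. So, uniformly on $[-\tau,2\tau]$,

$$G(t)=G(0)+k_1\int_0^t(b-E)\,ds+o_{\mathbb P}(\tau^2). \tag{16}$$

The same formula holds with $F=L+C_1$ in place of $E$. Set the threshold for $J$ at $k_1\chi c\tau^3/108$.

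*Off symbols.* By stationarity, the mean total variation of $F$ in a symbol is $2\eta c\tau$. Given that the symbol is off, it is at most $4\eta c\tau$. By (16), $J$ exceeds half the threshold with probability $O(\eta)+o(1)$.

*On symbols.* We show that the receiver retains most of the arriving molecules. Let

$$\bar G(t)=G(0)+k_1(b-F(0))\,t .$$

This function is independent of the current bit. By (16), $G=\bar G+O_{\mathbb P}(\tau^2)=\bar G+o_{\mathbb P}(p)$ on $[-\tau,2\tau]$.

Put $B=\eta^{-1/2}$. The mean release rate is $\eta c$, so $\langle K\rangle\lesssim\eta$. Applying (15) over a long interval, and using (10), gives

$$\langle G<2Bp\rangle\lesssim\sqrt\eta+1/N .$$

If the affine function $\bar G$ is at most $Bp$ somewhere in $[0,\tau]$, then it is at most $Bp$ on the whole of one adjacent symbol. This event therefore has probability $O(\sqrt\eta)+o(1)$. Its probability is unchanged when we condition on the current bit.

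Next, $F(0)$ is at most the value of $F$ at any time of the previous symbol, plus the number of molecules released in that symbol. So $\mathbb EF(0)\le\langle F\rangle+c\tau\lesssim p$. Given that the current symbol is on, we then have $\mathbb E\sup_{[0,\tau]}F\lesssim p$. Hence, with conditional probability $1-O(\sqrt\eta)-o(1)$,

$$Z\ge G-F\ge Bp/2\quad\text{throughout }[0,\tau].$$

The number of bindings in the symbol is at most the number of break-ups plus $\sup F$. So $\int_0^\tau KZ\,dt$ has conditional mean $\lesssim p\tau$. The number of departures that occur while $Z\ge Bp/2$ thus has conditional mean $\lesssim\sqrt\eta\,\tau$. With conditional probability $1-O(\sqrt\eta)-o(1)$, there are fewer than $\chi c\tau/12$ departures in the symbol.

With probability tending to $1$, every subinterval of length $\tau/3$ contains at least $\chi c\tau/4$ first arrivals. When both events occur,

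$$E(s+\tau/3)-E(s)\ge\chi c\tau/6\qquad\text{for all }s\in[0,2\tau/3].$$

By (16), $J\ge k_1\chi c\tau^3/54-o_{\mathbb P}(\tau^3)$, and the leading term is twice the threshold.

In case (b), the error in (13) is $o_{\mathbb P}(\tau^3)$. For a small constant $\eta$, both error probabilities are therefore below $1/4$ when $N$ is large. This proves (b) and (c), and completes the proof of Theorem 2. ∎

## VII. Conclusions

We have found the order of the Shannon capacity of the ERC-OM link, with the RC or CAT module and fixed rate constants, when the substrate is abundant. It is $Z_T^{-1/3}$ for a fixed amount of backward enzyme, and $Z_T^{-1/5}$ for the best amount. Exact timing and feedback do not change these orders. Theorem 1 shows that abundant unmodified substrate limits every enzymatic receiver, whatever its downstream network.

The gain formula of [1] takes the free signalling molecules in the receiver voxel from the diffusion-only model, and so leaves out their storage in the complex $C_1$. It also treats almost all the substrate as free and unmodified. Both simplifications matter when $Z_T$ is large.

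We have not evaluated the constants, so our results do not locate the best $Z_T$, and they are compatible with an improvement at moderate $Z_T$. Theorem 2 does not cover degradation of bound signalling molecules, or the regulated module of [1], which consumes substrate.

## Appendix A: Proof of Lemma 4

Let $n\ge0$ be a bounded integer process with jumps $\pm1$. Suppose it steps down at rate at most $a_1n$. Suppose also that, outside an exceptional set of states $\mathcal A$, it steps up at rate at least $a_2M$ whenever $n<a_3M$. Put

$$k=\lfloor M\min\{a_3,\ a_2/(2a_1)\}\rfloor .$$

The crossings $j\to j+1$ and $j+1\to j$ have equal mean rates. So for $j<k$,

$$\langle n=j\rangle\le\tfrac12\langle n=j+1\rangle+\langle n=j,\ \mathcal A\rangle .$$

Iterating and summing over $j$ gives

$$\langle n\le k/2\rangle\le2^{1-k/2}+2\langle\mathcal A\rangle . \tag{17}$$

We apply (17) three times. Each application produces a positive constant $\epsilon_i$.

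1. Let $n=N-H$ and $M=N$. For CAT, $n=N$. For RC, $n$ steps down at rate $k_+Z_*\le k_+n$ and up at rate $k_-(N-n)$. So $\langle N-H<\epsilon_1N\rangle$ is exponentially small in $N$.

2. Let $n=G+C_2$ and $M=M_0$. It steps down at rate $k_1C_1+\alpha_2C_2\le(k_1+\alpha_2)n$ and up at rate $\alpha_1PZ_*$. If $n<\min(p,\epsilon_1N/2)$ and $N-H\ge\epsilon_1N$, then $P\ge1$ and $Z_*\ge\epsilon_1N/2$. So $\langle G+C_2<\epsilon_2M_0\rangle$ is exponentially small in $M_0$.

3. Let $n=G$ and $M=M_0$. It steps down at rate at most $k_1G$ and up at rate $k_2C_2$. If $G<\epsilon_2M_0/2$ and $G+C_2\ge\epsilon_2M_0$, then $C_2\ge\epsilon_2M_0/2$. So $\langle G<\epsilon_3M_0\rangle$ is exponentially small in $M_0$.

The lemma follows for small enough $\epsilon$. ∎

## Appendix B: Proof of Lemma 5

Let $h=N^{2/5}$, so that $p/h^2\le N^{-1/5}$. Let $D=b-E$ be the enzyme deficit. A deficit makes substrate accumulate, and this substrate suppresses the departures that would enlarge the deficit. We make this precise in four steps.

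**Step 1: the set $\mathcal B=\{G<b-h/2\}$ is negligible.** Let $\theta=N^{-3/10}$ and $a=2k_2/(\alpha_1\epsilon)$, and put

$$f_0=\exp\{\theta(b-G+aP/N)\}.$$

Suppose $Z_*\ge\epsilon N$. Using $C_1\le G$ and $\theta^2p\le1$, the drift of $f_0$ is at most

$$f_0\Big[k_1(\theta+\theta^2)G-k_2\theta(p-P)-\frac{\alpha_1a\theta PZ_*}{2N}+O(1)\Big]\le f_0\big[O(1)-k_1(\theta+\theta^2)(b-G)\big].$$

Since $f_0\asymp e^{\theta(b-G)}$, this is at most $O(1)-f_0$.

If $G>3g$, then $f_0$ and its drift are smaller than any negative power of $N$. By (10), the remaining states occupy a fraction $O(e^{-\epsilon N})$ of the time. In those states $f_0$ and its drift are at most $e^{O(N^{3/10})}$.

The mean drift is zero, so $\langle f_0\rangle\lesssim1$. Therefore $\langle\mathcal B\rangle\lesssim\exp(-N^{1/10}/2)$. The contributions from $\mathcal B$ in Steps 2 and 3 are at most a polynomial in $N$ times $\langle\mathcal B\rangle$, and we absorb them in the other error terms.

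**Step 2: departures during a deficit.** Let $z=z(G)$ be the value of $G-b+h$ clipped to the interval $[h/2,h^2]$. Outside $\mathcal B$, if $D\ge h$ then $Z\ge G-E\ge z$.

For $j=1,2$, let $\phi_j(D)$ rise linearly from $0$ at $(2j-1)h$ to $1$ at $2jh$. Where $\phi_j>0$, we have $K,C_1\le b-h$. For $j=0,1,2$, put

$$q_j=\langle K;\ D\ge2jh\rangle .$$

By (3), $q_0\lesssim1$. We use the balance of $f_1=K\phi_j/z$.

- Outside $\mathcal B$, bindings lower $f_1$ at rate $\beta_1KZ\phi_j/z\ge\beta_1K\phi_j$.
- Where $\phi_j>0$, break-ups occur at rate $O(p)$. Each raises $f_1$ by $O(\phi_j/z+K\phi_j/h^2)$.
- An arrival or departure raises $f_1$ by $O(1/h+b/h^2)=O(N^{-1/5})$.
- Upward steps of $G$ do not raise $f_1$.

Since $p/h^2\to0$, the term $(p/h^2)\langle K\phi_j\rangle$ can be moved to the left side. With (3), this gives

$$q_j\le\langle K\phi_j\rangle\lesssim p\,\langle\phi_j/z\rangle+N^{-1/5}. \tag{18}$$

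**Step 3: a deficit makes $z$ large.** Define

$$y(G)=\frac1{z(G)}-\frac1{h^2},\qquad\Lambda(G)=\sum_{i\ge G}y(i).$$

Then $0\le y\le2/h$, and $y=0$ for $G>3g$. Outside $\mathcal B$ we have $\Lambda\lesssim\log N$. We use the balance of $f_2=\phi_j\Lambda(G)$.

An upward step of $G$ lowers $\Lambda$ by $y$, and these steps occur at rate $k_1b-k_2P$. A downward step raises $\Lambda$ by at most $y+2/(hz)$. Where $\phi_j>0$, downward steps occur at rate at most $k_1(b-h)$. The steps of $G$ therefore lower $f_2$ at a net rate of at least

$$\phi_j\big[k_1hy-k_2Py-O(p/(hz))\big].$$

Arrivals do not raise $f_2$. A departure raises it by at most $\Lambda/h$, and only if $D\ge2(j-1)h$. By (10), $\langle Py\rangle\lesssim1/h$. Hence

$$h\langle\phi_j/z\rangle\lesssim\frac1h+\frac ph\langle\phi_j/z\rangle+\frac{q_{j-1}\log N}{h}.$$

Since $p/h=o(h)$, we obtain $\langle\phi_j/z\rangle\lesssim(1+q_{j-1}\log N)/h^2$. Substituting in (18),

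$$q_j\lesssim N^{-1/5}(1+q_{j-1}\log N).$$

Applying this for $j=1$ and then $j=2$ gives $q_2\lesssim N^{-1/5}$.

**Step 4: the mean deficit.** We use the balance of

$$f_3=(D-5h)^+\big((3g-G)^+\big)^2 .$$

The steps of $G$ lower $f_3$ at a net rate of at least

$$(D-5h)^+\big[2(3g-G)^+(k_1D-k_2P)-O(p)\big].$$

Arrivals do not raise $f_3$. A departure raises it by at most $9g^2$, and only if $D\ge4h$. Using $D\le b$ and (10),

$$g\,\big\langle((D-5h)^+)^2;\ G\le2g\big\rangle\lesssim N^2q_2+p^2\lesssim N^{9/5}.$$

The average on the left is thus $\lesssim N^{4/5}=h^2$. By the Cauchy–Schwarz inequality, $\langle D^+;G\le2g\rangle\lesssim h$. ∎
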